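# A Staircase of Minimax Rates for Ising Models with Latent Conditional Gaussian Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxing the maximum-entropy principle in the spectral norm leads to Ising models whose interaction matrix has a positive-semidefinite component of small trace. Under geometric assumptions, such models on $d$ variables can be learned from order $d\log d$ samples. We determine, up to logarithmic factors, what the trace bound achieves by itself. If the suitably normalized trace is at most $R$, and $r<R<r+1$ for an integer $r$, then density estimation in Hellinger distance has sample complexity $d^{(3r+3)/(2r+3)}$. The exponent thus jumps at every integer and runs through $1,\frac65,\frac97,\frac43,\dots$ towards $\frac32$. More generally, we find the minimax risk at every sample size and show that constrained maximum likelihood attains it. The corresponding Gaussian models need only order $d$ samples for every $R$.

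## 1. Introduction

A maximum-entropy density estimate is the most random distribution that agrees with a list of sample means. Let $x^{(1)},\dots,x^{(n)}\in\{0,1\}^d$ be drawn independently from $p^\star$. Let $\Phi^n$ and $\Phi^\star$ be the empirical and the true mean of $xx^\top$. Nussbaum and Giesen (2019) maximize the entropy of $p$ subject to an entrywise and a spectral tolerance,
$$\|\Phi^n-\mathbb E_p[xx^\top]\|_\infty\le c,\qquad \Phi^n-\mathbb E_p[xx^\top]\preceq\lambda I .$$
They show that the dual is a likelihood problem for the Ising models
$$p_{S+L}(x)\propto\exp\big(x^\top(S+L)x\big),\qquad L\succeq0,$$
with penalty $c\|S\|_1+\lambda\operatorname{tr}L$. The matrix $L$ is the effect of integrating out $\operatorname{rank}L$ latent conditional Gaussian variables. Under stability, incoherence and gap assumptions, they recover the support of $S$ and the rank of $L$ from order $d\log d$ samples. This exceeds the Gaussian result of Chandrasekaran et al. (2012) by only a logarithm.

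The order $d\log d$ treats several model-dependent quantities as constants. One of them is $\|\Phi^\star\|$, and the precise sample size contains the product $d\,\|\Phi^\star\|\log d$. The same product governs the standard guarantee for density estimation, which needs no geometric assumptions. If both tolerances exceed the respective norms of $\Phi^n-\Phi^\star$, then the estimate $\hat p$ satisfies
$$\mathrm{KL}(p^\star\|\hat p)\le 2c\|S^\star\|_1+2\lambda\operatorname{tr}L^\star ,$$
see Dudík and Schapire (2006). However, $\|\Phi^\star\|\ge\|\mathbb Ex\|^2$, which is $d/4$ for balanced variables. The product is then larger than the order $d^2$ that suffices for an arbitrary Ising model.

We ask how much of the factor $\|\Phi^\star\|$ is unavoidable in density estimation. We keep only the two quantities that the penalty controls and consider the class
$$\mathcal I(R,\kappa)=\Big\{p_{S+L}:\ L\succeq0,\ \ \operatorname{tr}L\le2R,\ \ \sum_{i\ne j}|S_{ij}|\le\kappa,\ \ \max_i|S_{ii}|\le d\Big\}$$
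for fixed $R>0$ and $\kappa\ge0$. The factor $2$ makes $R$ the trace in the usual $\pm1$ coding. The bound on the diagonal only serves to make the class compact. Up to logarithms, the answer is as follows.

| $R$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(r,r+1)$ |
|---|---|---|---|---|---|
| samples necessary and sufficient | $d$ | $d^{6/5}$ | $d^{9/7}$ | $d^{4/3}$ | $d^{(3r+3)/(2r+3)}$ |

So $\|\Phi^\star\|$ can be replaced by $d^{r/(2r+3)}$, and by no smaller power of $d$. In particular, once $R>1$, no estimator learns the whole class from $d\log d$ samples, even when $S$ is diagonal.

## 2. Related Work

*Sparse + low-rank models.* Chandrasekaran et al. (2012), Chen et al. (2016) and Nussbaum and Giesen (2019) recover the two components under conditions of irrepresentability type. Guarantees that depend on the norms in the penalty go back to Dudík et al. (2004). An exponent $3/2$ also occurs in trace-norm matrix completion under arbitrary sampling distributions (Shamir and Shalev-Shwartz, 2014). In our setting the distribution of the data is itself restricted by the trace bound, and this restriction produces the staircase.

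*Density estimation for Ising models.* Devroye et al. (2020) show that unrestricted Ising models have sample complexity of order $d^2$ in total variation. Daskalakis et al. (2025) nearly attain this order in polynomial time when the spectrum has width less than one. Koehler et al. (2024) give an algorithm that uses $d^{O(r)}$ samples for bounded interaction matrices with $r$ large eigenvalues. From Koehler et al. (2022) we take the idea of splitting the spectrum at one and conditioning on the latent variables of the large eigenvalues.

*Approximation theory.* ReLU ridge functions in $r$ variables have Kolmogorov $k$-widths of order $k^{-3/(2r)}$ (Siegel and Xu, 2024). The same exponent appears below, and our use of nearly orthogonal ridge functions follows that work and Makovoz (1996). Our upper bound adapts the partition argument for convex sets of Dudley (1974) and the control functions of Veselý and Zajíček (1989). Mean-field potentials with very flat minima go back to Ellis and Newman (1978).

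*Placement of our work.* As far as we know, the best previous bounds on the sample complexity of $\mathcal I(R,\kappa)$ for $R>1$ were order $d$ from below, given by product distributions, and order $d^2$ from above. We close this gap up to logarithms. The main new ingredients are a construction of Ising models with small trace and many directions of large variance, and a matching bound on the number of such directions.

## 3. Minimax Rates under a Trace Constraint

We measure errors by the squared Hellinger distance $\mathsf H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$ and study
$$\mathfrak M(n,d)=\inf_{\hat p}\ \sup_{p^\star\in\mathcal I(R,\kappa)}\mathbb E\,\mathsf H^2(\hat p,p^\star),$$
where the infimum runs over all estimators. We first explain the exponent informally, then state the theorem and outline its proof.

### 3.1 Where the exponent comes from

**Weak latent variables.** Suppose that the spins have $k$ orthogonal directions of variance $\lambda$. Attach a latent variable of trace $1/k$ to each direction, and let it also act on $d/2$ further spins. These spins then feel a field of squared norm $\lambda/k$ that depends on order $kd$ unknown loadings. If $\lambda\ge k$, the field matters and the loadings have to be learned. The sample complexity should therefore be $d$ times the largest $k$ for which the $k$-th eigenvalue of the covariance matrix is at least $k$.

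**Strong latent variables.** A latent variable needs about one unit of trace to fluctuate on the scale $\sqrt d$ by itself, so there is room for $r$ of them. A spin with loading $K/\sqrt d$ changes sign across a slab of relative width $1/K$ in this $r$-dimensional latent space. The remaining trace pays for $d/K^2$ such spins, which can be spread over $k=K^r$ distinguishable slabs. Each slab has probability $1/K$. This suggests $k$ directions of variance $dK^{-r-3}=dk^{-1-3/r}$. Equating this variance with $k$ gives $k=d^{r/(2r+3)}$.

### 3.2 Minimax theorem

**Theorem 1 (Minimax rates).** *Let $r\ge0$ be an integer, let $r<R<r+1$, and let $\kappa\ge0$. There are constants $c,C,d_0>0$, depending only on $R$ and $\kappa$, such that the following holds for all $d\ge d_0$ and $n\ge1$.*

*a) The minimax risk satisfies*
$$\mathfrak M(n,d)\ge c\,\min\Big\{1,\ \frac{d^2}{n},\ \sqrt{\frac dn}+\frac{d\,n^{-\frac{2r+3}{3r+3}}}{\log^9d}\Big\}.$$

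*b) A maximizer $\hat p$ of the likelihood over $\mathcal I(R,\kappa)$ satisfies, for every $p^\star$ in the class,*
$$\mathbb E\,\mathsf H^2(\hat p,p^\star)\le C\log(nd)\,\min\Big\{1,\ \frac{d^2}{n},\ \sqrt{\frac dn}+d\,n^{-\frac{2r+3}{3r+3}}\Big\}.$$

The table in the introduction follows for every sufficiently small fixed accuracy. The estimator in b) is the constrained form of the convex program of Nussbaum and Giesen, with the diagonal of $S$ left essentially free.

The construction also shows that a bounded trace does not make a model approximately of bounded rank.

**Corollary 2 (Many latent variables are needed).** *Let $1\le r<R<r+1$ and let $d$ be large. Some model in $\mathcal I(R,0)$ has squared Hellinger distance at least $c$ from every $p_{S+L}\in\mathcal I(d,0)$ with $\operatorname{rank}L\le d^{r/(2r+3)}/\log^{15}d$.*

### 3.3 Outline of the proof

The proof in Section 5 has four steps.

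1. A model in which $k$ latent variables have large and nearly isotropic conditional means yields $e^{ckd}$ models that are hard to tell apart.
2. We construct such a model with trace $r+o(1)$. Its $r$ strong latent variables move in a nearly flat potential, and groups of threshold spins compute Fourier features of them.
3. In every model of the class, the $k$-th eigenvalue of the second-moment matrix is $O(1+dk^{-1-3/r})$.
4. We bound the risk of maximum likelihood in terms of these eigenvalues and optimize both bounds over $k$.

## 4. Discussion

Under a trace bound alone, binary and Gaussian observations differ by a power of $d$. Consider the Gaussian models $N(0,(I-L)^{-1})$ with $0\preceq L\prec I$ and $\operatorname{tr}L\le R$. The $j$-th eigenvalue of $L$ is at most $R/j$, so keeping the largest $k\ge2R$ eigenvalues costs only $O(R^2/k)$ in squared Hellinger distance. The sets on which one rank-$k$ density exceeds another have VC dimension $O(kd)$. Minimum-distance estimation (Devroye and Lugosi, 2001) therefore reaches any fixed accuracy from $O(d)$ samples, whatever $R$ is. By Corollary 2, the truncation step fails for Ising models.

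Our result concerns density estimation. Nussbaum and Giesen expect that their logarithmic factor is needed for support and rank recovery under their assumptions, and we do not address that question. We also leave open the exact logarithmic factors in Theorem 1, the exponent at integer $R$, and whether the rates can be attained in polynomial time.

## 5. Proof of the Minimax Theorem

### 5.1 Preliminaries

**Conventions.** Throughout, $d$ is large and $\eta=R-r$. The constants $c,C$ depend only on $R$ and $\kappa$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A quantity is *negligible* if it is smaller than every fixed power of $1/d$.

**Spin coding.** Put $z=2x-1$. For diagonal $S$, the model $p_{S+L}$ becomes
$$p_{B,h}(z)\propto\exp\big(\tfrac12\|B^\top z\|^2+\langle h,z\rangle\big),\qquad BB^\top=L/2,\quad 2h_i=S_{ii}+\textstyle\sum_jL_{ij}.$$
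In particular, $p_{B,h}\in\mathcal I(R,0)$ whenever $\|B\|_F^2\le R$ and $\|h\|_\infty\le\sqrt d$.

**Latent variables.** We call the row $b_i$ of $B$ the *loading* of spin $i$. Given $z$, let $y\sim N(B^\top z,I)$. Then, given $y$, the spins are independent with mean vector $m(y)=\tanh(h+By)$. The density of $y$ is proportional to $e^{-V}$, where
$$V(y)=\tfrac12\|y\|^2-\sum_i\log\cosh(h_i+\langle b_i,y\rangle),$$
$$\nabla^2V(y)=I-\sum_i\operatorname{sech}^2(h_i+\langle b_i,y\rangle)\,b_ib_i^\top. \tag{1}$$

**Standard tools.** The following facts are from Vershynin (2018), Tropp (2015) and Tsybakov (2009).

- *Hanson–Wright.* If $X$ has independent centered entries bounded by $2$, then
$$\mathbb P\big(|X^\top MX-\mathbb EX^\top MX|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
- *Sudakov.* The index set of a centered Gaussian process with expected supremum $w$ can be split into $\exp(Cw^2/\delta^2)$ sets of diameter at most $\delta$ in the canonical metric.
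- *Matrix norms.* A random $a\times b$ sign matrix with $a\ge b$ has norm at most $C\sqrt a$ with probability at least $1/2$. A symmetric centered Gaussian $d\times d$ matrix satisfies $\mathbb E\|G\|\le(2\|\mathbb EG^2\|\log2d)^{1/2}$.
- *Matrix Bernstein.* If $X\in\mathbb R^d$ satisfies $\|X\|^2\le d$ and $\|\mathbb EXX^\top\|\le\lambda$, then the mean of $n$ independent copies of $XX^\top$ has expected spectral error at most $C(\sqrt{d\lambda\log d/n}+d\log d/n)$.
- *Fano.* Suppose $N\ge16$ distributions $p_j$ have pairwise $\mathsf H^2\ge\delta$ and satisfy $n\,\mathrm{KL}(p_j\|Q)\le\frac14\log N$ for some $Q$. Then every estimator has risk at least $\delta/8$ on one of them.

### 5.2 Step 1: From large latent means to a lower bound

**Lemma 3 (Packing).** *Let $d_1,k\le d/2$. Let $\mu=p_{B,h}$ be a model on $d_1$ spins with $\|B\|_F^2\le R-\eta/2$ and $\|h\|_\infty\le\sqrt d$. Let $U$ have $k$ orthonormal columns, and let $A\ge1/C_0$. Suppose that $v=U^\top B^\top z/A$ satisfies*
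$$\mathbb E_\mu e^{\|v\|^2}\le C_0,\qquad \mathbb E_\mu\|v\|^2\ge1/C_0,\qquad \mathbb E_\mu vv^\top\preceq(C_0/k)I. \tag{2}$$
*Then, for $\tau^2\le c\min\{1,A^2/k\}$, the class $\mathcal I(R,0)$ contains $e^{ckd}$ models with pairwise $\mathsf H^2\ge c\tau^2$. Moreover,*
$$\mathfrak M(n,d)\ge c\min\{1,\ A^2/k,\ kd/n\}.$$
*Here the constants also depend on $C_0$.*

**Proof.** Add $d_2=d-d_1$ spins $u$ without external field. For a sign matrix $\Xi\in\{\pm1\}^{d_2\times k}$ with $\|\Xi\|\le C\sqrt{d_2}$, put $W=\tau\Xi/(A\sqrt{d_2})$ and append the rows of $WU^\top$ to $B$. Since $\|W\|_F^2=\tau^2k/A^2\le\eta/2$, the resulting model $p_W$ lies in $\mathcal I(R,0)$.

Let $Q$ be the product of $\mu$ and the uniform distribution of $u$. Then $p_W\propto Q\,e^{f_W}$, where
$$f_W=\langle AWv,u\rangle+\tfrac12\big(\|W^\top u\|^2-\|W\|_F^2\big),\qquad\mathbb E_Qf_W=0.$$
We have $\|AW\|\le C\tau$. So for $|b|\le c/\tau$,
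$$\mathbb E_Qe^{b\langle AWv,u\rangle}\le\mathbb E_\mu e^{\|v\|^2}\le C_0 .$$
The second term of $f_W$ is controlled by Hanson–Wright, because $\|WW^\top\|_F\le\|W\|\|W\|_F\le C\tau$. Together these give $\mathbb E_Qe^{c|f_W|/\tau}\le C$. For small $\tau$, Taylor expansion now yields
$$\mathrm{KL}(p_W\|Q)\le\chi^2(p_W\|Q)\le C\tau^2,\qquad\big\|\sqrt{p_W/Q}-1-f_W/2\big\|_{L^2(Q)}\le C\tau^2. \tag{3}$$

The two terms of $f_W$ are odd and even in $u$, respectively. With $\Gamma=\mathbb E_\mu vv^\top$, it follows that
$$\|f_W-f_{W'}\|^2_{L^2(Q)}\ge\frac{\tau^2}{d_2}\operatorname{tr}\big((\Xi-\Xi')\Gamma(\Xi-\Xi')^\top\big).$$
For independent uniform sign matrices, the trace has mean at least $2d_2/C_0$. Also, $\|\Gamma\|\le C_0/k$ and $\|I\otimes\Gamma\|_F^2\le C_0^2d_2/k$. By Hanson–Wright, the trace falls below $d_2/C_0$ with probability at most $2e^{-ckd}$.

Draw $4\lceil e^{c'kd}\rceil$ sign matrices, for a small constant $c'$. With positive probability, all pairs have trace at least $d_2/C_0$ and at least a quarter of the matrices obey the norm bound. By (3), the corresponding models have pairwise Hellinger distance at least $c\tau-C\tau^2\ge c\tau/2$. Fano's inequality with $\tau^2=c\min\{1,A^2/k,kd/n\}$ gives the last claim. ∎

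As a first application, take $d_1=k$, $B=\sqrt{\eta/(2k)}\,I$, $h=0$, $U=I$ and $A^2=\eta/2$. Then $\mu$ is uniform and $v=z/\sqrt k$. Hence
$$\mathfrak M(n,d)\ge c\min\{1/k,\ kd/n\}\qquad\text{for }1\le k\le d/2. \tag{4}$$

### 5.3 Step 2: A model with many large latent means

Let $r\ge1$ and $\ell=\lceil\log d\rceil$.

**Proposition 4 (Construction).** *Let $K\ge1$ be an integer, let $k=2K(2K+1)^{r-1}$, and suppose that*
$$1\le A^2\le\min\{k,\ dK^{-r-3}\ell^{-26}\}.$$
*Then the hypotheses of Lemma 3 can be met with these $k$ and $A$, and with $C_0$ depending only on $r$.*

The rest of this subsection proves the proposition. We set
$$\Delta=\ell^{-2},\qquad\beta=\ell^{-4},\qquad\rho=\sqrt d\,\ell^{-6},\qquad J=K\ell^4,\qquad M=\lceil A^2K\ell^9\rceil .$$

#### 5.3.1 Two analytic facts

Let $s\in\mathbb R$, and let $f$ be holomorphic near the strip $|\operatorname{Im}u|\le1$ with $|f(u)|\le Ce^{-|\operatorname{Re}u-s|}$ there. Shifting the contour shows that $|\hat f(\omega)|\le Ce^{-|\omega|}$. Poisson summation therefore gives, uniformly in $s$,
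$$\Delta\sum_{j\in\mathbb Z}f(j\Delta)=\int f+\text{negligible}. \tag{5}$$
Omitting terms with $|j\Delta-s|\ge\ell^2/3$ also changes the sum negligibly.

The probability density $\frac12\operatorname{sech}^2$ has Fourier transform $(\pi\omega/2)/\sinh(\pi\omega/2)$. Averaging a function over the imaginary shifts in $[-i\pi/2,i\pi/2]$ multiplies its Fourier transform by the reciprocal of this factor. So the function
$$g(u)=\frac1\pi\int_{-\pi/2}^{\pi/2}\operatorname{sech}^2\big(\beta(u+it)\big)\,dt$$
satisfies
$$\tfrac12\int g(u)\operatorname{sech}^2(s-u)\,du=\operatorname{sech}^2(\beta s). \tag{6}$$
It is holomorphic and bounded on the strip. On the real line it is real and even, with $g\le\cos^{-2}(\pi\beta/2)\le1+3\beta^2$. For real $|u|\le\ell^2$ we have $|1-g(u)|\le C\ell^{-4}$.

#### 5.3.2 A flat potential

We first define a model $\mu_0=p_{B_0,h}$ with exactly $r$ latent variables. It has three kinds of spins.

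*Sensors.* Let $\mathcal T=\{1\}\times\{j/K:|j|\le K\}^{r-1}$, so that $k=2K|\mathcal T|$. For each $\theta\in\mathcal T$ and $|j|\le J$, take $M$ spins with loading $K\theta/\rho$ and field $-j\Delta$. Their conditional mean is $\tanh(s_\theta-j\Delta)$, where $s_\theta=K\langle\theta,y\rangle/\rho$. There are $o(d)$ sensors, and their squared loadings sum to at most $CA^2K^{r+3}\ell^{25}/d\le C/\ell$. The matrix
$$G=\frac{2MK^2}{\Delta\rho^2}\sum_{\theta\in\mathcal T}\theta\theta^\top$$
is diagonal by symmetry, and $\operatorname{tr}G\le C/\ell$.

*Bulk spins.* Let $N_0=\lfloor d/(4r)\rfloor$. For $a=1,\dots,r$, put
$$\gamma_a=\frac{1-G_{aa}-2\rho^{-2}}{1+3\beta^2}\in[\tfrac12,1],$$
and take $N_0$ spins with loading $\sqrt{\gamma_a/N_0}\,e_a$ and field $0$.

*Correctors.* For each $a$ and $|j|\le\ell^4$, take
$$\big\lfloor\tfrac12\Delta\beta^2N_0\big(1+3\beta^2-g(j\Delta)\big)\big\rfloor$$
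spins with loading $\beta^{-1}\sqrt{\gamma_a/N_0}\,e_a$ and field $-j\Delta$. There are $o(d)$ correctors, and their squared loadings sum to at most $C\ell^{-2}$.

Altogether we use at most $d/2$ spins, and
$$\|B_0\|_F^2\le r+C/\ell,\qquad\|h\|_\infty\le K\ell^2\le\sqrt d .$$
The hypothesis on $A$ also gives $k\le d/2$.

**Lemma 5 (Flatness).** *Under $\mu_0$, the density of $y/\rho$ is at most $C$ times the standard Gaussian density on $\mathbb R^r$.*

**Proof.** We first evaluate (1) with the floors removed and with $j$ running over all integers. By (5), the sensors contribute $G$ to the sum. Put $s=\beta^{-1}\sqrt{\gamma_a/N_0}\,y_a$. In coordinate $a$, the bulk spins contribute $\gamma_a\operatorname{sech}^2(\beta s)$. By (5) and (6), the correctors contribute $\gamma_a(1+3\beta^2-\operatorname{sech}^2(\beta s))$. By the choice of $\gamma_a$, this idealized Hessian equals $2\rho^{-2}I$ for all $y$, up to a negligible error.

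Rounding down and truncating remove positive-semidefinite terms from the sum in (1). Hence $\nabla^2V\succeq\rho^{-2}I$ everywhere. Rounding changes the Hessian by at most
$$\frac{C}{\beta^2N_0\Delta}\le\frac{C\ell^{10}}{d}=o(\rho^{-2}).$$
For $\|y\|\le\rho\ell$ we have $|s|\le1$ and $|s_\theta|\le J\Delta/2$, so the truncation is negligible. Thus $\nabla^2V\preceq3\rho^{-2}I$ on this ball.

Since $V$ is even, $\nabla V(0)=0$. Therefore $V(y)-V(0)$ is at least $\|y\|^2/(2\rho^2)$ everywhere, and at most $3/2$ for $\|y\|\le\rho$. The claim follows. ∎

#### 5.3.3 Weak latent variables that barely disturb the model

Let $\bar z_{\theta,j}$ be the average of the $M$ sensors with label $(\theta,j)$. Define a matrix $F$ by
$$(F^\top z)_{\theta,j}=\alpha\,(\bar z_{\theta,j}-\bar z_{\theta,j+1}),\qquad\theta\in\mathcal T,\quad-J\le j<J,\qquad\alpha^2=A^2J/k.$$
Then
$$\|F\|_F^2=\frac{2A^2J^2}{KM}\le\frac2\ell,\qquad\|F\|^2\le\frac{4\alpha^2}M\le\frac4{k\ell^5}. \tag{7}$$
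Our model is $\mu=p_{B,h}$ with $B=(B_0\ \ F)$. It satisfies $\|B\|_F^2\le r+C/\ell\le R-\eta/2$.

We have $\mu\propto\mu_0\exp(\frac12\|F^\top z\|^2)$. The exponent can be polynomially large, but we now show that it is almost constant. Let $\mathbb E_0$ refer to the joint law of $(z,y)$ under $\mu_0$. Write $F^\top z=\varphi(y)+\zeta$, where $\varphi(y)=\mathbb E_0[F^\top z\mid y]$. Then
$$\varphi_{\theta,j}=\alpha\,\sigma(s_\theta-j\Delta),\qquad\sigma(u)=\tanh u-\tanh(u-\Delta).$$
Since $0\le\sigma\le\Delta$ and $\int\sigma=2\Delta$, the number $A_0^2=\alpha^2|\mathcal T|\Delta^{-1}\int\sigma^2$ is at most $A^2\ell^2\le k\ell^2$. By (5), up to negligible errors,
$$\|\varphi(y)\|^2\le A_0^2\ \text{ for all }y,\qquad\|\varphi(y)\|^2=A_0^2\ \text{ for }\|y\|\le\rho\ell. \tag{8}$$
By Lemma 5, the event $\|y\|>\rho\ell$ has negligible probability.

Hoeffding's lemma gives, for every vector $a$,
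$$\mathbb E_0[e^{\langle a,\zeta\rangle}\mid y]\le e^{\|Fa\|^2/2}. \tag{9}$$
By (7) and (8), $\|F\varphi\|=o(1)$ uniformly in $y$. We apply (9) once with a multiple of $\varphi$ and once with a Gaussian vector $a$, over which we average. For fixed $b>0$ and uniformly in $y$, this yields
$$\mathbb E_0[e^{\pm b\langle\varphi,\zeta\rangle}\mid y]\le1+o(1),\qquad\mathbb E_0[e^{b\|\zeta\|^2}\mid y]\le\det(I-2bF^\top F)^{-1/2}=1+o(1). \tag{10}$$

Now $\mu=\mu_0T/\mathbb E_0T$, where
$$\log T=\tfrac12(\|\varphi\|^2-A_0^2)+\langle\varphi,\zeta\rangle+\tfrac12\|\zeta\|^2.$$
By (8) and (10), we have $T\to1$ and $\|\zeta\|\to0$ in probability, and $\mathbb E_0[T^2\mid y]\le1+o(1)$ uniformly in $y$. Hence $\mathbb E_0T\to1$. For every function $X\ge0$ of $z$, the Cauchy–Schwarz inequality then gives
$$\mathbb E_\mu X\le2\,\mathbb E_0\sqrt{\mathbb E_0[X^2\mid y]}. \tag{11}$$

#### 5.3.4 Fourier features

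For $q=K+1,\dots,2K$, let $\omega_q=\pi q/K$. For each pair $(\theta,q)$, the matrix $U$ gets two columns. They are supported on the coordinates $(\theta,j)$, $-J\le j<J$, and have the entries
$$J^{-1/2}\cos(\omega_qj\Delta)\qquad\text{and}\qquad J^{-1/2}\sin(\omega_qj\Delta).$$
These are discrete Fourier vectors of length $2J$ with integer frequencies $0<q\ell^2<J$. So the $k$ columns are orthonormal.

We have $v=\bar v(y)+U^\top\zeta/A$, where we drop the first $r$ rows of $U$, which vanish. Pairing each cosine with its sine,
$$\bar v_{\theta,q}(y)=k^{-1/2}\sum_{-J\le j<J}e^{i\omega_qj\Delta}\,\sigma(s_\theta-j\Delta).$$
The values of $\sigma$ telescope to at most $2$, so $\|\bar v\|^2\le2$ for all $y$. For $\|y\|\le\rho\ell$, equation (5) gives
$$\bar v_{\theta,q}(y)=k^{-1/2}c_q\,e^{i\langle\pi q\theta,\,y/\rho\rangle}+\text{negligible},\qquad c_q=\frac1\Delta\int e^{-i\omega_qu}\sigma(u)\,du. \tag{12}$$
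Since $\omega_q\in(\pi,2\pi]$, we have
$$|c_q|=\frac{\pi\omega_q}{\sinh(\pi\omega_q/2)}\cdot\frac{\sin(\omega_q\Delta/2)}{\omega_q\Delta/2}\in[c,2].$$

It remains to check (2). The first condition follows from $\|v\|^2\le4+2\|\zeta\|^2$ together with (10) and (11). For the second, (12) shows that $\|v\|\ge c$ and $T\ge1/2$ hold simultaneously with $\mu_0$-probability $1-o(1)$.

For the third, let $a\in\mathbb R^k\cong\mathbb C^{k/2}$ be a unit vector. By (9) and (11),
$$\mathbb E_\mu\langle a,v\rangle^2\le C\,\mathbb E_0\langle a,\bar v\rangle^2+C\|F\|^2 .$$
The frequencies $\xi=\pi q\theta$ are $\pi$-separated in $\mathbb R^r$. Indeed, different values of $q$ separate the first coordinate, and for equal $q$ another coordinate differs by at least $\pi q/K$. Lemma 5 and (12) therefore give
$$\mathbb E_0\langle a,\bar v\rangle^2\le\frac Ck\sum_{\xi,\xi'}|a_\xi||a_{\xi'}|\,e^{-\|\xi-\xi'\|^2/2}+\text{negligible}\le\frac Ck,$$
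because the kernel has bounded row sums on a separated set. Together with (7), this proves Proposition 4. ∎

### 5.4 Step 3: Decay of the second-moment spectrum

**Proposition 6 (Eigenvalue decay).** *For a model in $\mathcal I(R,\kappa)$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbb Ezz^\top$. If $r\ge1$, then $\lambda_k\le C(1+dk^{-1-3/r})$. If $r=0$, then $\lambda_2\le C$.*

**Proof.** Deleting the off-diagonal part of $S$ changes all probabilities by a factor of at most $e^{2\kappa}$. So we may assume that the model is $p_{B,h}$ with $\|B\|_F^2\le R$. After a rotation, $B$ has orthogonal columns of decreasing length. Write $B=(B_1\ \ B_2)$ and $y=(y_1,y_2)$, where $B_1$ has $r$ columns. Then
$$\|B_2\|^2\le\vartheta:=R/(r+1)<1 .$$
Since $\mathbb Ezz^\top\preceq I+\mathbb E\,m(y)m(y)^\top$, it suffices to approximate $m(y)$ by a subspace of small dimension.

*Eliminating the weak latent variables.* For $w\in\mathbb R^r$, let $\psi(w)$ be the fixed point of the $\vartheta$-contraction $\psi\mapsto B_2^\top\tanh(h+B_1w+B_2\psi)$. The map $\psi$ is smooth and $C$-Lipschitz. Put
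$$t(w)=h+B_1w+B_2\psi(w),\qquad\bar m(w)=\tanh t(w),$$
so that $\psi=B_2^\top\bar m$.

Let $\xi=\nabla_{y_2}V(y)=y_2-B_2^\top m(y)$. Integration by parts and (1) give $\mathbb E\xi\xi^\top\preceq I$. Moreover,
$$h+By-t(y_1)=B_2\xi+B_2B_2^\top\big(m(y)-\bar m(y_1)\big).$$
As $\tanh$ is $1$-Lipschitz, it follows that
$$\mathbb E\|m(y)-\bar m(y_1)\|^2\le\frac{\mathbb E\|B_2\xi\|^2}{(1-\vartheta)^2}\le C. \tag{13}$$
If $r=0$, then $\bar m$ is a single vector and we are done. From now on, let $r\ge1$.

*Taylor remainders.* Fix $w,\tilde w\in\mathbb R^r$, and write $t=t(w)$ and $\tilde t=t(\tilde w)$. Define
$$a_i=\tanh\tilde t_i-\tanh t_i-(\tilde t_i-t_i)\operatorname{sech}^2t_i,$$
$$D_i=\log\cosh\tilde t_i-\log\cosh t_i-(\tilde t_i-t_i)\tanh t_i\ge0,\qquad D=\sum_i\|b_i\|D_i .$$
From $|\tanh''|\le2(\log\cosh)''$ we get $|a_i|\le2D_i$. We also have $|a_i|\le|\tilde t_i-t_i|\le C\|b_i\|\|\tilde w-w\|$. Consequently,
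$$\|a\|^2\le CD\|\tilde w-w\|,\qquad\|B_2^\top a\|\le2D.$$

Let $E_m$ and $E_\psi$ be the remainders at $\tilde w$ of the first-order Taylor expansions of $\bar m$ and $\psi$ about $w$. With $\Lambda=\operatorname{diag}(\operatorname{sech}^2t_i)$, they satisfy $E_m=a+\Lambda B_2E_\psi$ and $E_\psi=B_2^\top E_m$. Substituting each identity into the other gives
$$\|E_m\|^2\le CD\|\tilde w-w\|,\qquad\|E_\psi\|\le\frac{2D}{1-\vartheta}. \tag{14}$$

*A partition on which $D$ is small.* Let $\chi(w)=B_2^\top(\|b_i\|\bar m_i(w))_i$. This vector has norm at most $R$. The $j$-th column of $B_2$ has squared norm at most $R/j$, so the coordinates of $\chi(w)$ after the $j$-th have total norm at most $R/\sqrt j$. Hence $\mathbb R^r$ can be split into at most $C$ pieces, on each of which
$$\|\chi(w)-\chi_0\|\le(1-\vartheta)/4$$
for some $\chi_0$ with $\|\chi_0\|\le R$. For a given piece, define
$$f(w)=\sum_i\|b_i\|\log\cosh t_i(w)-\langle\chi_0,\psi(w)\rangle.$$
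Then $\|\nabla f\|\le C$. For $w$ and $\tilde w$ in the piece, (14) gives
$$f(\tilde w)-f(w)-\langle\nabla f(w),\tilde w-w\rangle=D+\langle\chi(w)-\chi_0,E_\psi\rangle\ge D/2.$$
The same expression with $w$ and $\tilde w$ exchanged is nonnegative. Adding the two, we obtain
$$\langle\nabla f(\tilde w)-\nabla f(w),\tilde w-w\rangle\ge D/2. \tag{15}$$

Let $\rho_0=(\sqrt R+1)\sqrt d$ and $0<\delta\le1$. On the ball $\|w\|\le\rho_0$, the map $w\mapsto w/\rho_0+\nabla f(w)$ takes values in a ball of radius $C$ in $\mathbb R^r$. So the part of each piece that lies in $\|w\|\le\rho_0$ splits into $C\delta^{-r}$ cells whose images have diameter at most $\delta$. For $w$ and $\tilde w$ in one cell, expanding the square and using (15) yields
$$\frac{\|\tilde w-w\|^2}{\rho_0^2}+\frac D{\rho_0}\le\delta^2 .$$
By (14), this implies $\|E_m\|^2\le C\delta^3d$.

*Conclusion.* Choose one point $w$ in each cell. Let $\mathcal V$ be spanned by the vectors $\bar m(w)$ and the first partial derivatives of $\bar m$ at these points. Then $\dim\mathcal V\le C\delta^{-r}$, and $\operatorname{dist}^2(\bar m,\mathcal V)\le C\delta^3d$ on the ball.

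The vector $y_1-B_1^\top z$ is standard Gaussian, so $\mathbb P(\|y_1\|>\rho_0)\le r/d$. Together with $\|\bar m\|^2\le d$ and (13), this gives
$$\mathbb E\operatorname{dist}^2(m(y),\mathcal V)\le C(1+\delta^3d).$$
For $k\ge C$, choose $\delta$ of order $k^{-1/r}$ such that $\dim\mathcal V\le k/2$. The eigenvalues of $\mathbb E\,mm^\top$ with index above $k/2$ then sum to at most $C(1+dk^{-3/r})$, which proves the claim. For $k\le C$, the claim follows from $\lambda_k\le d$. ∎

### 5.5 Step 4: Risk of maximum likelihood and completion of the proof

**Proposition 7 (Risk bound).** *Let $\lambda_j$ be the eigenvalues of $\mathbb E_{p^\star}zz^\top$, and put $\lambda_{d+1}=0$. For $1\le k\le d$, the estimator in Theorem 1 satisfies*
$$\mathbb E\,\mathsf H^2(\hat p,p^\star)\le C\varepsilon,\qquad\varepsilon=\frac{kd\log(nd)}n+\sqrt{\frac{d\lambda_{k+1}\log d}n}.$$

**Proof.** Let $P$ and $P_n$ denote the true and the empirical mean. Let $\Pi$ project onto the orthogonal complement of the top $k$ eigenvectors. For each $p$ in the class, fix a pair $(S,L)$ that represents it. As a polynomial in $z$, the function $\log p$ has quadratic part $z^\top\Theta z$, where $\Theta=(L+S_{\mathrm{off}})/4$ and $S_{\mathrm{off}}$ is the off-diagonal part of $S$. The nuclear norm of $\Theta$ is at most $C$. We split
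$$\log p=q_1+q_2,\qquad q_2=z^\top\Pi\Theta\Pi z .$$

*A partition of the class.* The functions $q_1$ lie in a fixed space of dimension at most $kd+d+1$ and are bounded by $Cd^2$. By a volume argument, they can be split into $\exp(Ckd\log(nd))$ sets of diameter $1/n$ in the supremum norm.

For $q_2$, consider the Gaussian process $\Theta\mapsto\langle\Theta,G\rangle$, where
$$G=\sum_z\sqrt{p^\star(z)}\,g_z\,\Pi zz^\top\Pi$$
and the $g_z$ are independent standard Gaussians. Its canonical metric is the $L^2(P)$ distance between the functions $q_2$, and $\|\mathbb EG^2\|\le d\lambda_{k+1}$. By Sudakov's inequality, these functions can be split into $\exp(Cd\lambda_{k+1}\log d/\varepsilon)$ sets of $L^2(P)$ diameter $\sqrt\varepsilon$.

Intersecting the two partitions divides the class into $N\le e^{Cn\varepsilon}$ cells that do not depend on the sample. In each cell, choose a representative $\tilde p$ that maximizes $P\log p$ up to $1/n$.

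*Two error terms.* Define
$$X_1=\big\|\Pi\,(P_n-P)[zz^\top]\,\Pi\big\|,\qquad X_2=\max_{\tilde p}\Big(\tfrac12P_n\log\frac{\tilde p}{p^\star}+\mathsf H^2(\tilde p,p^\star)\Big)_+ .$$
The matrix Bernstein inequality gives $\mathbb EX_1\le C\varepsilon$. For each $\tilde p$, the exponential of $n$ times the expression in parentheses has mean $(1-\mathsf H^2)^ne^{n\mathsf H^2}\le1$. Hence $\mathbb EX_2\le\log(N+1)/n\le C\varepsilon$.

*Comparison with the representative.* Let $\tilde p$ represent the cell of $\hat p$. Put $f=\log(\hat p/\tilde p)$ and $\tilde{\mathsf H}=\mathsf H(\tilde p,p^\star)$. By construction,
$$Pf\le1/n,\qquad\|f\|_{L^2(P)}\le2\sqrt\varepsilon,\qquad P_nf\le Pf+CX_1+2/n.$$
Since $P_n\log(\hat p/p^\star)\ge0$, we obtain
$$\tilde{\mathsf H}^2-\tfrac12Pf\le X:=X_2+CX_1+1/n,$$
and in particular $\tilde{\mathsf H}^2\le2X$. The inequality $e^{f/2}\ge1+f/2$ and Cauchy–Schwarz now give
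$$\begin{aligned}\mathsf H^2(\hat p,p^\star)&=1-P\Big[\sqrt{\tilde p/p^\star}\;e^{f/2}\Big]\\&\le\tilde{\mathsf H}^2-\tfrac12Pf-\tfrac12P\Big[\big(\sqrt{\tilde p/p^\star}-1\big)f\Big]\le X+2\sqrt{X\varepsilon}.\end{aligned}$$
Taking expectations finishes the proof. ∎

**Proof of Theorem 1.** For b), apply Proposition 7 once with $k=d$ and once with $k=\min\{d,\lceil n^{r/(3r+3)}\rceil\}$. The first choice gives the term $d^2/n$. For the second choice, Proposition 6 shows that
$$\frac{kd}n+\sqrt{\frac{d\lambda_{k+1}}n}\le C\Big(\sqrt{\frac dn}+d\,n^{-\frac{2r+3}{3r+3}}\Big).$$

For a), take $k=\min\{\lceil\sqrt{n/d}\rceil,\lfloor d/2\rfloor\}$ in (4). This gives
$$\mathfrak M(n,d)\ge c\min\{1,\sqrt{d/n},d^2/n\},$$
which settles the cases $r=0$, $n\le d$ and $n\ge d^3$.

In the remaining case, let
$$K=\big\lceil(n\ell^{-26})^{1/(3r+3)}\big\rceil,\qquad k=2K(2K+1)^{r-1},\qquad A^2=\min\{k,\ dK^{-r-3}\ell^{-26}\}.$$
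Then $k\le d/2$, and $A^2/k$ is of the same order as $\min\{1,kd/n\}$. If $A\ge1$, Proposition 4 and Lemma 3 give $\mathfrak M(n,d)\ge c\min\{1,kd/n\}$. If $A<1$, then $kd/n\le C/k$, and (4) gives the same bound. Finally,
$$\frac{kd}n\ge d\,n^{-\frac{2r+3}{3r+3}}\,\ell^{-26/3}.$$
This proves a). ∎

**Proof of Corollary 2.** Apply Proposition 4 with $K=\lfloor(d\ell^{-26})^{1/(2r+3)}\rfloor$ and $A^2=K^r$. Lemma 3 then allows a constant $\tau$. It yields $e^{ckd}$ models in $\mathcal I(R,0)$ at pairwise Hellinger distance at least some constant $\delta>0$, where $k\ge c\,d^{r/(2r+3)}\ell^{-13}$.

The members of $\mathcal I(d,0)$ with $\operatorname{rank}L\le j$ are described by $(j+1)d$ parameters $(B,h)$ of polynomial size. Their log-densities are Lipschitz in these parameters with a polynomial constant. So they can be split into $\exp(C(j+1)d\log d)$ sets of Hellinger diameter at most $\delta/3$. Each such set is within distance $\delta/4$ of at most one of our models. For $j\le d^{r/(2r+3)}/\log^{15}d$ there are fewer sets than models, and the claim follows. ∎
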